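# A Short Proof of the Learning Rates for Controlled Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brogat-Motte, Bonalli and Rudi learn the drift and diffusion of a controlled stochastic differential equation by fitting its Fokker-Planck equation on $K$ random controls and $N$ random space-time points. Their main theorem bounds the $L^2$ error of the resulting densities by $K^{-1/2}+N^{-1/2}$, up to logarithms. We give a short proof of this theorem, with smaller logarithmic factors. We compare the objective at the estimator with its value at the true coefficients, then pass from the sample to the population by a one-sided covariance bound. That bound is proved by resampling the design and expanding a square. The proof uses no auxiliary estimator, Bernstein inequality or trace inequality. It also extends to the faster rates available under source and embedding conditions.

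**Keywords.** Controlled diffusions, Fokker-Planck equation, constrained ridge regression, empirical covariance, resampling.

**Mathematics Subject Classification.** 68Q32, 60H10, 60B20.

## 1 Introduction

A controlled system driven by noise is often known only through recorded trajectories. A standard model is the stochastic differential equation (SDE)

$$dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dW(t),\qquad X(0)\sim p_0,\quad u\in\mathcal H,\tag{1}$$

where $X(t)\in\mathbb R^n$ and $\mathcal H$ is a set of deterministic controls $[0,T]\to\mathbb R^d$.

Brogat-Motte, Bonalli and Rudi [3] learn $b$ and $\sigma\sigma^\top$ in two stages. They estimate the density $p$ of $X(t)$ under $K$ controls drawn from a law $p_c$. They then fit the Fokker-Planck (FP) equation at $N$ random points by constrained kernel ridge regression with penalty $\lambda$. Put

$$\eta\triangleq\frac1N\log\frac N\delta+\frac1K\log\frac K\delta .$$

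Their main result [3, Theorem 4.1] takes $\lambda=c_2\eta$ and assumes that the squared Sobolev error of the first stage is at most $\eta$. It states that, with probability $1-\delta$,

$$\|p_{\hat b,\hat\sigma}-p\|_{L^2(p_c)L^2([0,T]\times\mathbb R^n)}\le c_1\log\frac2\delta\left(\frac{\log(N/\delta)}{\sqrt N}+\frac{\log(K/\delta)}{\sqrt K}\right).\tag{2}$$

Three features complicate the analysis. The estimator is constrained to a cone, its features and labels are themselves estimated, and the $KN$ design points are dependent. The proof in [3, Sections 7.3–7.11] handles them through four auxiliary ridge estimators, perturbation bounds for inverse operators, and Bernstein inequalities for vectors and operators.

**Contributions.** We prove (2) by a direct argument. One comparison of objective values handles both the constraint and the estimated features. One covariance bound, Lemma 6.1, handles both sources of sampling error. Its elementary proof is the main new ingredient. Beyond textbook facts, we import only the classical statement that the densities exist and solve the FP equation.

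The argument improves the right side of (2) to $c\sqrt\eta$ and makes the bound uniform in time. We work under the hypotheses of [3], including the boundedness conditions that appear there only inside the proofs. The one case left out, $\min(K,N)=1$ with $\delta>1/2$, is a case where (2) can fail (Remark 2).

### 1.1 Related work

**Fokker-Planck matching.** The method is due to Bonalli and Rudi [2] for uncontrolled equations, where the residual is integrated exactly. They bound the optimal value of the objective and then apply a parabolic energy estimate. We follow that outline. The controlled estimator and its least-squares representation come from [3]. The revised version [4] uses a larger $\lambda$, and its proof outline keeps the error decomposition and the operator Bernstein inequalities. We know of no other proof of (2).

**Least squares with random design.** Comparing a minimizer with the truth is the classical "basic inequality" [18]. It is also well known that a lower bound on the empirical covariance is enough for least squares [12]. Mourtada and Rosasco [11] analyze ridge regression by elementary means, but in expectation, without constraints, and for independent data. The optimistic rates of [14] allow constraints. They rest on local Rademacher complexities and would give a factor $\log^{3/2}$, which is too large for (2).

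**Covariance bounds.** For independent summands, inequalities like Lemma 6.1 are known [1, 16], also in dimension-free form [7, 10, 13]. The usual proofs go through the Golden–Thompson inequality or Lieb's theorem. Another route uses symmetrization and the matrix Khintchine inequality [17].

We borrow two ideas from stochastic optimization instead. The first is the one-step second-moment computation used for randomized Kaczmarz iterations [15] and random matrix products [8]. The second is that, for least squares, the batch gradient iterate is the conditional mean of the resampled one [9]. We are not aware of an earlier proof of a covariance bound that combines them as we do.

### 1.2 Paper organisation

Sections 2 and 3 recall the problem and the estimator. Section 4 states the guarantees, Section 5 concludes, and Section 6 contains the proofs.

### 1.3 Paper notations

We write $z=(t,x)\in Z\triangleq[0,T]\times\mathbb R^n$ and $m\triangleq\min(K,N)$. The $L^2$ Sobolev space of order $k$ is $W^k$. For self-adjoint operators, $\preceq$ is the Loewner order and $A_\lambda\triangleq A+\lambda I$. For a function $q$ on $Z$, we define pointwise

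$$|q|_{1,2}^2\triangleq|\partial_tq|^2+\sum_{|\beta|\le2}|\partial_x^\beta q|^2 .$$

The letter $c$ denotes constants that may change from line to line and depend only on the fixed quantities in the assumptions. They never depend on $K,N,\delta$ or $\lambda$. All maps are taken to be jointly measurable.

## 2 Problem setting

**Hypothesis space.** Let $\mathcal G$ be a separable reproducing kernel Hilbert space on $Z\times\mathbb R^d$, with feature map $\phi$, and fix $\kappa>0$. A parameter $w=((w_i),(w_{ij}))$ in the Hilbert space $\mathcal G_n\triangleq\mathcal G^n\times(\mathcal G\otimes\mathcal G)^{n^2}$ defines a drift and a diffusion matrix by

$$(b_w)_i=\langle w_i,\phi\rangle,\qquad (a_w)_{ij}=\kappa\,\mathbf 1_{i=j}+\langle w_{ij},\phi\otimes\phi\rangle .$$

Let $\mathcal S\subset\mathcal G_n$ be the closed convex cone on which the block operator $(w_{ij})$ is self-adjoint and positive semidefinite. This is the hard shape constraint of [3]. Everything below also holds for a closed convex subset of this cone.

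**Learning problem.** For $w\in\mathcal S$, let $p_w(u,t,\cdot)$ be the density of $X(t)$ in (1) with $b=b_w$ and $\sigma=a_w^{1/2}$. Let $p$ be the true density. We measure the error under the control $u$ by

$$\mathcal E_w(u)\triangleq\sup_{t\in[0,T]}\|p_w(u,t,\cdot)-p(u,t,\cdot)\|^2_{L^2(\mathbb R^n)} .$$

The square of the norm in (2) is

$$\|p_w-p\|^2_{L^2(p_c)L^2(Z)}\triangleq\mathbb E_{u\sim p_c}\int_Z(p_w-p)^2(u,z)\,dz\le T\,\mathbb E_{u\sim p_c}\mathcal E_w(u).\tag{3}$$

## 3 Estimation method

### 3.1 Fokker-Planck matching inequality

We keep the labels (A1)–(A4) of [3].

**(A1) Smooth SDE.** We have $p_0\in W^3(\mathbb R^n)$. For every $w\in\mathcal S$ and $u\in\mathcal H$, the map $(t,x)\mapsto(b_w,a_w-\kappa I)(t,x,u(t))$ belongs to $W^{4+\lfloor n/2\rfloor}(Z)$.

**(A2) Uniform ellipticity.** We have $a_w\succeq\kappa I$ for $w\in\mathcal S$. This holds by construction.

**(A3) Calibrated sampling.** There are a probability density $p_s$ on $Z$ and $\nu>0$ such that $p_s\ge\nu$ on $D\triangleq\operatorname{supp}p_s$. For $w\in\mathcal S$, the pair $(b_w,a_w-\kappa I)$ and its derivatives vanish when $z\notin D$.

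**(A4) Attainability.** The true coefficients are $(b_{w_*},a_{w_*})$ for some $w_*\in\mathcal S$.

**(B) Boundedness.** The map $\phi$ is $C^2$ in $x$. A constant $B$ bounds $\|\partial_x^\beta\phi\|$ for $|\beta|\le2$, the density $p_s$, and $|p(u)|_{1,2}$ for all $u$. It also bounds $|\hat p_k|_{1,2}$ for the density estimates of Section 3.2.

**Remark 1 (Comparison of the hypotheses).** Condition (B) collects what the proof in [3] assumes. The bounds on $\phi$, $p$ and $\hat p_k$ are listed at the end of the proof of its Lemma 7.14. The bound on $p_s$ is used in its Eqs. (151) and (166), and $p_s$ is uniform in [4]. Our (A1) drops the requirement that the Sobolev norms be bounded uniformly. As in [2], it subtracts the constant $\kappa I$, which is not square integrable.

With the coefficients evaluated at $(t,x,u(t))$, the FP operator is

$$\mathcal L_w^uq\triangleq\frac12\sum_{i,j}\partial_{x_ix_j}\big((a_w)_{ij}\,q\big)-\sum_i\partial_{x_i}\big((b_w)_i\,q\big).$$

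We use the following classical well-posedness result, recorded under (A1) and (A2) in [2, Theorem 3.4]. For each $w\in\mathcal S$ and $u\in\mathcal H$, the density $p_w(u)$ exists, and

$$\int_Z|p_w(u)|_{1,2}^2\,dz<\infty,\qquad \partial_tp_w(u)=\mathcal L_w^up_w(u)\ \text{ a.e.},\qquad p_w(u,0,\cdot)=p_0.\tag{4}$$

No quantitative estimate from [2] or [3] is used.

The map $w\mapsto\mathcal L^u_w-\mathcal L^u_0$ is linear, and $\mathcal L^u_0=\frac\kappa2\Delta$. The product rule and (B) therefore give the pointwise bounds

$$|(\mathcal L^u_w-\mathcal L^u_0)q|\le c\|w\|\,|q|_{1,2},\qquad|(\partial_t-\mathcal L_w^u)q|\le c(1+\|w\|)\,|q|_{1,2}.\tag{5}$$

By the first bound and the Riesz theorem, there is $\Phi(u,z)\in\mathcal G_n$ with $\|\Phi\|\le c$ such that $(\mathcal L^u_w-\mathcal L^u_0)p(u)(z)=\langle w,\Phi(u,z)\rangle$ for all $w$. By (4) at $w_*$, the FP residual satisfies

$$f_w(u,z)\triangleq(\partial_t-\mathcal L_w^u)p(u)(z)=\langle w_*-w,\Phi(u,z)\rangle\tag{6}$$

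for all $z$ outside a null set that does not depend on $w$.

**Lemma 3.1 (FP matching inequality).** *Under (A1)–(A4) and (B), for all $w\in\mathcal S$ and $u\in\mathcal H$,*

$$\mathcal E_w(u)\le c\,e^{c\|w\|}\;\mathbb E_{z\sim p_s}\,f_w(u,z)^2 .$$

### 3.2 Estimator

Draw $u_1,\dots,u_K$ i.i.d. from $p_c$. Let $\hat p_k$ be any estimate of $p(u_k)$ that satisfies (B). Independently of this first stage, draw $z_1,\dots,z_N$ i.i.d. from $p_s$. The estimator of [3, Eqs. (21) and (84)] is $(\hat b,\hat\sigma^2)=(b_{\hat w},a_{\hat w})$, where

$$\hat w\triangleq\operatorname*{arg\,min}_{w\in\mathcal S}\ \frac1{KN}\sum_{k,i}\hat f_w(k,i)^2+\lambda\|w\|^2,\qquad\hat f_w(k,i)\triangleq(\partial_t-\mathcal L_w^{u_k})\hat p_k(z_i).\tag{7}$$

For $\lambda>0$ the objective is continuous and strongly convex, so $\hat w$ exists and is unique. The errors of the first stage are

$$\varepsilon\triangleq\max_k\int_Z|\hat p_k-p(u_k)|_{1,2}^2\,dz,\qquad\varepsilon_\infty\triangleq\max_k\sup_Z|\hat p_k-p(u_k)|_{1,2}^2\le4B^2 .$$

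Here $\varepsilon$ is the squared Sobolev error of [3, Eq. (101)].

## 4 Learning guarantees

### 4.1 $L^2$ learning rates

**Theorem 4.1 ($L^2$ learning rates).** *Assume (A1)–(A4) and (B). Let $K,N\ge1$ and $\delta\in(0,1]$ satisfy $m/\delta\ge2$, and fix $\lambda\ge m^{-1}\log(m/\delta)$. With probability at least $1-\delta$,*

$$\varepsilon\le\lambda\quad\Longrightarrow\quad\mathbb E_{u\sim p_c}\,\mathcal E_{\hat w}(u)\le c\lambda.\tag{8}$$

*In particular, fix any $c_2\ge1$ and take $\lambda=c_2\eta$. With probability at least $1-\delta$, the condition $\varepsilon\le\eta$ implies*

$$\|p_{\hat w}-p\|_{L^2(p_c)L^2(Z)}\le c\sqrt{c_2}\left(\sqrt{\frac{\log(N/\delta)}N}+\sqrt{\frac{\log(K/\delta)}K}\right),\tag{9}$$

*and hence implies (2).*

*Sketch of the proof.* The true parameter is feasible in (7), and its objective value is $O(\lambda)$. So $\hat w$ has bounded norm, and its mean squared residual on the sample is $O(\lambda)$. Lemma 6.1 transfers this bound to the population, and Lemma 3.1 transfers it to the densities. The full proof is in Section 6.4. ∎

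The theorem is stated as an implication because $\varepsilon$ is random. Since (8) allows every larger $\lambda$, it also covers the penalty chosen in [4].

**Remark 2 (The condition $m/\delta\ge2$).** The condition holds whenever $K,N\ge2$ or $\delta\le1/2$, and it cannot be dropped from (2). Take two equally likely constant controls whose features $\phi$ span orthogonal subspaces. Choose $w_*$ so that neither true density follows the heat flow $p_{w=0}$, and take $K=1$ and $\hat p_1=p(u_1)$. The penalty sets the parameters of the unobserved control to zero. The error is thus bounded below by a positive constant for every sample. Yet the right side of (2) tends to $0$ as $N\to\infty$ and $\delta\uparrow1$.

**Remark 3 (The error of the first stage).** In [3, Eqs. (177)–(180)], first moments of the density error are bounded by $c\varepsilon$. Since $\varepsilon$ is a squared norm, Cauchy–Schwarz gives only $c\sqrt\varepsilon$. Our proof involves only second moments of this error, so it establishes the theorem under the stated condition $\varepsilon\le\eta$.

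### 4.2 Refined $L^2$ and $L^\infty$ learning rates

This extension is not needed for Theorem 4.1. Put $C\triangleq\mathbb E_{u,z}[\Phi\otimes\Phi]$, $C(u)\triangleq\mathbb E_z[\Phi\otimes\Phi]$ and $C(z)\triangleq\mathbb E_u[\Phi\otimes\Phi]$, where $u\sim p_c$ and $z\sim p_s$ are independent. The two further assumptions of [3] can be written as follows.

**(A5) Source condition.** We have $w_*=C^{\alpha/2}g$ for some $g\in\mathcal G_n$ and $\alpha\in[0,1]$.

**(A6) Embedding property.** There are $r,s\in[0,1)$ and $c_0>0$ such that, almost surely, $\Phi\otimes\Phi\preceq c_0C(u)^r$ and $\Phi\otimes\Phi\preceq c_0C(z)^s$.

**Theorem 4.2 (Refined learning rates).** *Assume (A1)–(A6), (B) and $m/\delta\ge2$. Put $\bar\varepsilon\triangleq\varepsilon+\varepsilon_\infty N^{-1}\log(3/\delta)$. There is a constant $c_3$ such that, for any fixed*

$$\lambda\ge c_3\left[\left(\frac{\log(N/\delta)}N\right)^{\frac1{1-r}}+\left(\frac{\log(K/\delta)}K\right)^{\frac1{1-s}}\right],$$

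*with probability at least $1-\delta$ the condition $\bar\varepsilon\le\lambda$ implies*

$$\mathbb E_{u\sim p_c}\mathcal E_{\hat w}(u)\le c(\bar\varepsilon+\lambda^{1+\alpha}),\qquad\operatorname*{ess\,sup}_{u\sim p_c}\mathcal E_{\hat w}(u)\le c\lambda^{s-1}(\bar\varepsilon+\lambda^{1+\alpha}).$$

When $\bar\varepsilon\le\lambda^{1+\alpha}\le1$, this yields the exponents of [3, Theorem 4.2 and Corollary 4.1]. This accuracy requirement is stronger than the one printed there, which has a threshold of order $\lambda^{1+\alpha/2}$, a time-integrated $\varepsilon_\infty$, and no factor $\log(3/\delta)$. We do not claim the refined rates under that weaker requirement, whose derivation uses the step discussed in Remark 3.

## 5 Conclusion

The $L^2$ rate of FP matching follows from the feasibility of the true coefficients, a lower bound on the empirical covariance, and an energy estimate. The proof uses neither a formula for the estimator nor the geometry of the constraint. It therefore applies to any feasible parameter whose objective value in (7) is at most that of $w_*$.

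## 6 Proofs

### 6.1 Notations

We write $\|\cdot\|_{KN}$ for the root mean square over the grid $(u_k,z_i)_{k,i}$. Recall that $C=\mathbb E[\Phi\otimes\Phi]$, and set

$$\hat C\triangleq\frac1{KN}\sum_{k,i}(\Phi\otimes\Phi)(u_k,z_i),\qquad\hat\varepsilon\triangleq\frac1{KN}\sum_{k,i}|\hat p_k-p(u_k)|^2_{1,2}(z_i).$$

The $z_i$ have a density and are independent of the controls. So, almost surely, (6) holds at every grid point for all $w$.

### 6.2 Organization of the proofs

Section 6.3 proves the energy estimate. Section 6.4 proves Theorem 4.1 from two concentration inequalities, which are proved in Section 6.5. Section 6.6 treats the refined rates.

### 6.3 Proof of Lemma 3.1

This is the standard energy method [6, Section 7.1]. Put $\rho\triangleq p(u)-p_w(u)$. By (4), we have $\rho(0,\cdot)=0$ and $\partial_t\rho=\mathcal L_w^u\rho+f_w$. Integration by parts gives

$$2\int\rho\,\mathcal L_w^u\rho\,dx=\int(\mathcal L_w^u1)\,\rho^2\,dx-\int\nabla\rho^\top a_w\nabla\rho\,dx .$$

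The identity extends from test functions to $\rho(t,\cdot)\in W^2(\mathbb R^n)$ by density, because the coefficients and their first two derivatives in $x$ are bounded. Now $a_w\succeq0$, and $|\mathcal L_w^u1|\le c\|w\|$ by (5). Hence, for almost every $t$,

$$\frac d{dt}\int\rho^2\,dx\le(1+c\|w\|)\int\rho^2\,dx+\int f_w^2\,dx .$$

Grönwall's lemma gives $\mathcal E_w(u)\le e^{(1+c\|w\|)T}\int_Zf_w^2\,dz$. By (A3), $f_w=(\mathcal L^u_{w_*}-\mathcal L^u_w)p(u)$ vanishes almost everywhere outside $D$. Therefore $\int_Zf_w^2\,dz\le\nu^{-1}\mathbb E_zf_w^2$. ∎

### 6.4 Proof of Theorem 4.1

**1. The good event.** Apply Lemma 6.1 to $A=\Phi\otimes\Phi$, with a constant $R\ge\sup\|\Phi\|^2\ge\operatorname{Tr}C$, and apply Lemma 6.2. Use the level $\delta/2$ in both. Since $m/\delta\ge2$, both $\log(1+2m/\delta)$ and $\log(2/\delta)$ are at most $3\log(m/\delta)\le3m\lambda$. So, with probability at least $1-\delta$,

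$$C\preceq5\hat C+c\lambda I,\qquad\hat\varepsilon\le c(\varepsilon+\lambda).\tag{10}$$

We work on this event and suppose that $\varepsilon\le\lambda$. Then $\hat\varepsilon\le c\lambda$.

**2. Comparison with $w_*$.** Applying (5) to $\hat p_k-p(u_k)$ gives, for all $w$,

$$\|\hat f_w-f_w\|_{KN}^2\le c(1+\|w\|)^2\hat\varepsilon.\tag{11}$$

Since $w_*\in\mathcal S$ and $f_{w_*}=0$, the minimality of $\hat w$ gives

$$\|\hat f_{\hat w}\|_{KN}^2+\lambda\|\hat w\|^2\le\|\hat f_{w_*}\|_{KN}^2+\lambda\|w_*\|^2\le c\hat\varepsilon+\lambda\|w_*\|^2 .$$

As $\hat\varepsilon\le c\lambda$, it follows that $\|\hat w\|\le c$. Put $v\triangleq w_*-\hat w$. By (6) and (11),

$$\langle v,\hat Cv\rangle=\|f_{\hat w}\|^2_{KN}\le2\|\hat f_{\hat w}\|^2_{KN}+c\hat\varepsilon .$$

Combining the last two displays, we obtain

$$\tfrac12\langle v,\hat Cv\rangle+\lambda\|\hat w\|^2\le c\hat\varepsilon+\lambda\|w_*\|^2.\tag{12}$$

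**Conclusion.** By (6), (10) and (12),

$$\mathbb E_{u,z}f_{\hat w}(u,z)^2=\langle v,Cv\rangle\le5\langle v,\hat Cv\rangle+c\lambda\|v\|^2\le c\lambda .$$

Lemma 3.1 and $\|\hat w\|\le c$ now give (8). Since $\eta\ge m^{-1}\log(m/\delta)$, (9) follows from (8) and (3). Finally, (9) implies (2), because each logarithm in (2) is at least $\log2$. ∎

### 6.5 Concentration inequalities

**Lemma 6.1 (Covariance bound on a grid).** *Let $(u_k)_{k\le K}$ and $(z_i)_{i\le N}$ be two independent i.i.d. samples, and let $m=\min(K,N)$. Let $A(u,z)$ be self-adjoint operators on a separable Hilbert space, with $0\preceq A\preceq RI$ almost surely for some $R>0$. Suppose that $\Sigma\triangleq\mathbb EA(u_1,z_1)$ has finite trace, and put $\hat\Sigma\triangleq\frac1{KN}\sum_{k,i}A(u_k,z_i)$. For $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$\Sigma\preceq5\hat\Sigma+\frac{25R}m\log\left(1+\frac{m\operatorname{Tr}\Sigma}{R\delta}\right)I .$$

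*Proof.* By scaling, take $R=1$. Put

$$M\triangleq I+\tfrac12\big(\tfrac15\Sigma-\hat\Sigma\big),\qquad J\triangleq\lceil m/4\rceil .$$

A positive eigenvalue of $\frac15\Sigma-\hat\Sigma$ makes the powers of $M$ grow exponentially. We limit this growth by showing that, for every fixed vector $y_0$,

$$\mathbb E\|M^Jy_0\|^2\le\|y_0\|^2.\tag{13}$$

**1. Resampling.** Draw $J$ cells $(k_j,i_j)$ of the grid uniformly, independently of each other and of the samples. Put

$$A_j\triangleq A(u_{k_j},z_{i_j}),\qquad y_j\triangleq y_{j-1}+\tfrac12\big(\tfrac15\Sigma-A_j\big)y_{j-1}.$$

Given the samples, the $A_j$ are independent with mean $\hat\Sigma$, so $y_J$ has conditional mean $M^Jy_0$. By Jensen's inequality, (13) follows if $\mathbb E\|y_j\|^2$ is nonincreasing in $j$.

Write $y=y_{j-1}$. Expand the square, and use $\Sigma^2\preceq\Sigma$ and $A_j^2\preceq A_j$:

$$\begin{aligned}\|y_j\|^2-\|y\|^2&\le\tfrac15\langle y,\Sigma y\rangle-\langle y,A_jy\rangle+\tfrac1{50}\|\Sigma y\|^2+\tfrac12\|A_jy\|^2\\&\le\tfrac14\langle y,\Sigma y\rangle-\tfrac12\langle y,A_jy\rangle.\end{aligned}\tag{14}$$

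Let $F$ be the event that neither the row $k_j$ nor the column $i_j$ has been drawn before. It has two properties.

- Given all the indices, on $F$ the operator $A_j$ is independent of $y$ and has mean $\Sigma$.
- Given the samples and the earlier indices, which determine $y$, the event $F$ has probability at least $1-2(j-1)/m\ge\frac12$.

Using $A_j\succeq0$ and then these two properties in turn,

$$\mathbb E\langle y,A_jy\rangle\ge\mathbb E\big[\mathbf 1_F\langle y,A_jy\rangle\big]=\mathbb E\big[\mathbf 1_F\langle y,\Sigma y\rangle\big]\ge\tfrac12\mathbb E\langle y,\Sigma y\rangle .$$

So the right side of (14) has nonpositive mean, which proves (13).

**2. The largest eigenvalue.** Sum (13) over $y_0=\Sigma^{1/2}e_l$, where $(e_l)$ is an orthonormal basis. This gives $\mathbb E\|M^J\Sigma^{1/2}\|_{\rm HS}^2\le\operatorname{Tr}\Sigma$. By taking adjoints and applying Markov's inequality, $\|\Sigma^{1/2}M^J\|^2_{\rm HS}\le\operatorname{Tr}\Sigma/\delta$ with probability at least $1-\delta$. We work on this event.

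The operator $\frac15\Sigma-\hat\Sigma$ is almost surely compact, since $\mathbb E\operatorname{Tr}\hat\Sigma=\operatorname{Tr}\Sigma<\infty$. If it has no positive eigenvalue, we are done. Otherwise, let $\theta\in(0,\frac15]$ be its largest eigenvalue, with unit eigenvector $\xi$. Then $\langle\xi,\Sigma\xi\rangle\ge5\theta$ and $\log(1+\theta)\ge4\theta/5$, so

$$\frac{\operatorname{Tr}\Sigma}\delta\ge\|\Sigma^{1/2}M^J\xi\|^2=\Big(1+\frac\theta2\Big)^{2J}\langle\xi,\Sigma\xi\rangle\ge5\theta(1+\theta)^{m/4}\ge5\theta e^{m\theta/5}.$$

With $h\triangleq m\theta/5$, this gives $e^h-1\le he^h\le m\operatorname{Tr}\Sigma/\delta$. The claim follows, because $\Sigma\preceq5\hat\Sigma+5\theta I$ and $5\theta=25h/m$. ∎

The second inequality is the usual scalar Chernoff bound.

**Lemma 6.2 (Sampled density error).** *For $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$\hat\varepsilon\le2B\varepsilon+\frac{\varepsilon_\infty}N\log\frac1\delta .$$

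*Proof.* Condition on the first stage. We may assume $\varepsilon_\infty>0$. Then $\hat\varepsilon$ is the average of the $N$ i.i.d. variables $K^{-1}\sum_k|\hat p_k-p(u_k)|_{1,2}^2(z_i)$. They lie in $[0,\varepsilon_\infty]$ and have mean at most $B\varepsilon$. Since $e^y\le1+2y$ on $[0,1]$,

$$\mathbb E\,e^{N\hat\varepsilon/\varepsilon_\infty}\le(1+2B\varepsilon/\varepsilon_\infty)^N\le e^{2NB\varepsilon/\varepsilon_\infty}.$$

Markov's inequality gives the claim. ∎

This completes the proof of Theorem 4.1.

### 6.6 Proof of Theorem 4.2

For $A\succeq0$ and $\gamma\in[0,1]$, the spectral theorem gives

$$A^\gamma\preceq\lambda^{\gamma-1}A_\lambda.\tag{15}$$

**1. Covariances.** Put $C_K\triangleq K^{-1}\sum_kC(u_k)$. Apply (15) in (A6), and average over $z$ or over $k$. Almost surely,

$$C(u)\preceq c_0\lambda^{s-1}C_\lambda,\qquad\frac1K\sum_k(\Phi\otimes\Phi)(u_k,z)\preceq c_0\lambda^{r-1}C_{K,\lambda}.\tag{16}$$

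Lemma 6.1 also covers a single i.i.d. sample: take a square grid with a dummy second variable. Apply it at level $\delta/3$ to $A(u)=C_\lambda^{-1/2}C(u)C_\lambda^{-1/2}$, with $R=c_0\lambda^{s-1}$ and $\operatorname{Tr}\Sigma\le c/\lambda$. This gives

$$C\preceq5C_K+\tau C_\lambda,\qquad\tau\triangleq\frac{25c_0}{K\lambda^{1-s}}\log\left(1+\frac{cK}{\lambda^s\delta}\right).$$

If $c_3^{1-s}\ge2$, then $\lambda\ge K^{-1/(1-s)}$. The logarithm is then at most $c\log(K/\delta)$, with $c$ independent of $c_3$. Hence $\tau\le c\,c_3^{s-1}\le\frac12$ for $c_3$ large enough, and so $C_\lambda\preceq10C_{K,\lambda}$.

Now condition on the controls. Repeat the argument with the second inequality in (16), replacing $(K,s,C,C_K)$ by $(N,r,C_K,\hat C)$. This gives $C_{K,\lambda}\preceq10\hat C_\lambda$. Together with Lemma 6.2 at level $\delta/3$, we obtain, with probability at least $1-\delta$,

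$$C_\lambda\preceq100\,\hat C_\lambda,\qquad\hat\varepsilon\le c\bar\varepsilon .$$

**2. Source condition.** We use the usual variational argument for Tikhonov regularization [5]. If $\bar\varepsilon\le\lambda$, Step 2 of Section 6.4 applies, so $\|\hat w\|\le c$ and (12) holds. Substituting $\|w_*\|^2-\|\hat w\|^2=2\langle w_*,v\rangle-\|v\|^2$ in (12) gives

$$\tfrac12\langle v,\hat C_\lambda v\rangle\le c\bar\varepsilon+2\lambda\langle w_*,v\rangle .$$

Put $V\triangleq\langle v,C_\lambda v\rangle^{1/2}$. By (A5) and (15), $\langle w_*,v\rangle\le\|g\|\lambda^{(\alpha-1)/2}V$. Hence $V^2\le c\bar\varepsilon+c\lambda^{(1+\alpha)/2}V$, and therefore $V^2\le c(\bar\varepsilon+\lambda^{1+\alpha})$.

**Conclusion.** Lemma 3.1 gives $\mathcal E_{\hat w}(u)\le c\langle v,C(u)v\rangle$. The right side has mean at most $cV^2$ over $u\sim p_c$. By (16), it is almost surely at most $c\lambda^{s-1}V^2$. ∎

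## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3):569–579, 2002.

[2] R. Bonalli and A. Rudi. Non-parametric learning of stochastic differential equations with non-asymptotic fast rates of convergence. *Foundations of Computational Mathematics*, 2025. Numbering as in arXiv:2305.15557.

[3] L. Brogat-Motte, R. Bonalli, and A. Rudi. Learning controlled stochastic differential equations. Preprint hal-04765038v1, 2024.

[4] L. Brogat-Motte, R. Bonalli, and A. Rudi. Learning controlled stochastic differential equations. Revised version, arXiv:2411.01982.

[5] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[6] L. C. Evans. *Partial Differential Equations*. American Mathematical Society, second edition, 2010.

[7] D. Hsu, S. M. Kakade, and T. Zhang. Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672, 2011.

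[8] D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward. Matrix concentration for products. arXiv:2003.05437, 2020.

[9] J. Lin and L. Rosasco. Optimal rates for multi-pass stochastic gradient methods. *Journal of Machine Learning Research*, 18, 2017.

[10] D. Martinez-Taboada and A. Ramdas. Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465, 2026.

[11] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[12] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166:1175–1194, 2016.

[13] A. Rudi, G. D. Canas, and L. Rosasco. On the sample complexity of subspace learning. *Advances in Neural Information Processing Systems*, 26, 2013.

[14] N. Srebro, K. Sridharan, and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

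[15] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15:262–278, 2009.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

[17] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. Birkhäuser, 2016.

[18] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.
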